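# Who Is the Favorite in a Fair Match? A Logarithmic Head Start in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players play $N$ games, and both adapt their styles to the score. The gain of Player 1 is the expected sign of the final score. We consider finite irreducible zero-sum stochastic games, repeated matrix games included, that are *non-safe*: after centering, no pair of styles yields a sure draw.

For every such game we determine the value of the match up to $O(N^{-1/2})$, uniformly in the initial score $x$. It is given by a two-piece normal distribution function evaluated at $(x+Nv+c\log N)/\sqrt N$, where $v$ is the value per game and $c$ is an explicit constant. Optimal play on both sides therefore amounts to a head start of $c\log N$ points.

Among fair win–draw–loss matrix games with a unique equilibrium that is not pure, $c$ is nonzero for almost all draw probabilities, and its sign designates the favorite of all long matches. Close to a non-safe fair game with unique optimal strategies and $c>0$, a player who concedes $\delta$ points per game is the favorite at every horizon from a constant up to $(c/\delta)(\log(1/\delta)+\log\log(1/\delta)+O(1))$. This range is sharp.

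## 1. Introduction

### 1.1 A return match between two chess players

Anselmi and Gaujal [1] show that a chess player with two losing styles, offense (O) and defense (D), can be the favorite of a match if she adapts to the score. Her opponent never changes his style. Suppose that he asks for a return match in which he adapts too. The styles are chosen simultaneously, and Player 1 wins, draws or loses with the following probabilities.

| | Player 2 plays (O) | Player 2 plays (D) |
|---|---|---|
| Player 1 plays (O) | $(0.45,\ 0,\ 0.55)$ | $(0.35,\ 0.40,\ 0.25)$ |
| Player 1 plays (D) | $(0.35,\ 0.40,\ 0.25)$ | $(0.05,\ 0.80,\ 0.15)$ |

Her expected score is $+0.1$ when the styles differ and $-0.1$ when they agree. In the only equilibrium of one game, both players toss a coin, and each wins with probability $0.3$.

*Does a long match have a favorite?*

Neither player can afford to keep tossing the coin. The other would then have two fair styles, with variances $0.8$ and $0.4$, and a limiting gain of $3-2\sqrt2$ (Theorem 1 and Proposition 2). When both adapt, these advantages cancel at first order. A smaller advantage remains, and the gain of Player 1 is
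$$
g_N=\frac{\log N}{3\sqrt{1.2\,\pi N}}+O\Big(\frac1{\sqrt N}\Big).
$$
This is what she would obtain in the coin-tossing match with a head start of $\frac16\log N$ points.

Here is a heuristic explanation. A player who trails likes variance, and a player who leads dislikes it. So let Player 1 maximize, and Player 2 minimize, the expectation of $\xi+\varepsilon\xi^2/2$, where $\xi$ is the score of one game. For $|\varepsilon|<1$, both players then attack with probability $(1+\varepsilon)/2$, and the value is
$$
0.3\,\varepsilon+0.1\,\varepsilon^2. \tag{1}
$$
The quadratic term favors Player 1 whoever is ahead. With $t$ games left, the relevant $\varepsilon$ has order $t^{-1/2}$, so these terms add up to a harmonic series.

### 1.2 Model and addressed problem

There is a finite set $\Omega$ of states, which may record, for instance, who has the white pieces. In state $s$, the players simultaneously choose styles $i$ and $j$ from finite sets. A real score $\xi$ and a new state $s'$ are then drawn from a finitely supported law that depends only on $(s,i,j)$. The players observe the past and may randomize. The value of the $N$-game match with initial state $s$ and initial score $x$ is
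$$
V_N(s,x):=\max_{\text{Player 1}}\ \min_{\text{Player 2}}\ \mathbb E\big[\operatorname{sign}(x+\xi_1+\dots+\xi_N)\big],\qquad \operatorname{sign}(0)=0 .
$$
The *gain* is $g_N:=V_N(s,0)$, and our statements hold for every $s$. The model of [1] has one state, one style for Player 2, and scores in $\{-1,0,1\}$.

Throughout, the game is *irreducible*: under every pair of pure stationary strategies, the states form an irreducible Markov chain. This is automatic with one state.

Write $\operatorname{val}$ for the value of a matrix game, $\|\cdot\|$ for the maximum norm, and $(P_sd)_{ij}:=\mathbb E_{sij}[d(s')]$ for $d\in\mathbb R^\Omega$. Fix a state $s^\circ$. For every family of payoff matrices $r=(r_s)$, the equation
$$
\lambda+d(s)=\operatorname{val}(r_s+P_sd)\quad(s\in\Omega),\qquad d(s^\circ)=0, \tag{2}
$$
has a solution $(\lambda(r),d(r))$, and $\lambda(r)$ is the long-run average value [11]. The solution is unique by Lemma 1.

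Let $(v,w)$ be the solution for $r_s(i,j)=\mathbb E_{sij}[\xi]$. Define the *centered score* and its moment matrices by
$$
\Delta:=\xi-v+w(s')-w(s),\qquad A_s(i,j):=\mathbb E_{sij}[\Delta],\qquad S_s(i,j):=\tfrac12\mathbb E_{sij}[\Delta^2].
$$
Then $\operatorname{val}A_s=0$ for all $s$, so $\lambda(A)=0$ and $d(A)=0$. Let $L$ be a bound on $|\Delta|$, and let $\underline S$ be the smallest entry of $S$.

**Definition 1.** The game is *fair* if $v=0$. Player 1 is *strictly weak* if $v<0$.

**Definition 2.** The game is *non-safe* if $\underline S>0$. It is *regular* if each player has a unique optimal mixed strategy in each matrix $A_s$.

A fair one-state game is non-safe exactly when no pair of styles gives a sure draw. If a fair game is non-safe and regular, its gain tends to zero, so the limit does not name a favorite. We ask who the favorite is, and for how many games she stays the favorite when she is made slightly weaker.

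### 1.3 Contribution

- We determine $V_N$ up to $O(N^{-1/2})$ for every finite, irreducible, non-safe game (Theorem 1). No uniqueness of optimal strategies is assumed. The expansion contains a shift of $c\log N$ points, with $c$ given by (5). The order of the remainder cannot be improved, since for a simple random walk $V_N$ has jumps of that size.

- We compute $c$ for regular games and show that it is typically nonzero for fair win–draw–loss matrix games with a mixed equilibrium (Proposition 1). We also compute it for one state and a fixed opponent, under the multi-point scoring rules suggested in [1] (Proposition 2).

- We treat the decision problem of [1], the existence of a horizon with positive gain, against an adaptive opponent. Near a regular, non-safe fair game with $c>0$, the answer is positive, and we locate the last such horizon (Theorem 2).

The proof builds an approximate solution of the dynamic programming equation. A convex change of scale then turns it into a bound on the value.

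## 2. Related Work

The leading term in Theorem 1 is of a known type and is not our contribution. For a single controller, it goes back to McNamara's solution of the variance control problem for a diffusion [14]. Discrete-time versions follow from Peng's central limit theorem [16] and appear in bandit problems [8] and in feedback coding [18]. Polynomial rates in Peng's theorem are known for Hölder terminal rewards [12]. For Parrondo's games played according to a fixed rule, a classical central limit theorem holds [9].

The closest earlier result on the second term is due to Bolthausen [6]. For martingales with bounded increments and normalized conditional variances, he proved that the worst-case error in the central limit theorem has order $N^{-1/2}\log N$. When a single player chooses among finitely many fair laws of equal variance, Proposition 2 gives the exact constant. The logarithm of Section 1.1 has another source, the curvature of the value of a mixed equilibrium. We know of no earlier second-order result for this criterion in two-player games.

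Walker, Wooders and Amir [19] show, under a monotonicity condition, that when each game has only two outcomes it is optimal to play every game as if it stood alone. Section 1.1 shows what changes when draws are allowed. Harmonic sums of quadratic terms also occur in online knapsack problems [13], and the form of our result recalls Bramson's correction for branching Brownian motion [7].

Several tools are borrowed. Derivatives of the value of a matrix game are due to Mills [15], and the semialgebraic approach to stochastic games to Bewley and Kohlberg [3]. Comparison with approximate solutions is standard for monotone schemes [2]. Absorbing errors in a summable shift follows Fife and McLeod [10].

## 3. Variance, skewness, and the head start

We first define the constants of the main theorem. They depend only on the finite system (2).

### 3.1 Perturbing the average value

**Lemma 1.** *There is a constant $C$ such that, for all $r$ and $r'$,*
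$$
\lambda(r)-\lambda(r')\le\max(r-r'),\qquad \|d(r)-d(r')\|\le C\|r-r'\|.
$$

*Proof.* Take any solutions $(\lambda,d)$ and $(\lambda',d')$. In each state, let Player 1 play optimally in $r_s+P_sd$ and Player 2 play optimally in $r'_s+P_sd'$. If $Q$ is the resulting transition matrix, then
$$
\lambda-\lambda'+(d-d')\le\max(r-r')+Q(d-d').
$$
Evaluating at a maximum of $d-d'$ gives the first claim. By symmetry $|\lambda-\lambda'|\le\|r-r'\|$, so $d-d'\le2\|r-r'\|+Q(d-d')$.

The matrix $Q$ dominates a fixed multiple of the transition matrix of some pure stationary pair. Hence the expected time to reach $s^\circ$ is bounded independently of $r$ and $r'$. Iterating the last inequality up to that time, and exchanging $r$ and $r'$, gives the second claim. ∎

We use three standard facts about semialgebraic functions [4]. Functions defined from them by first-order formulas are semialgebraic; this applies to $\lambda$ and $d$. In one variable, a bounded semialgebraic function has one-sided limits. A positive semialgebraic function of $R$ exceeds $R^{-m}$ for some $m$ and all large $R$.

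**Lemma 2.** *Let the game be non-safe. There are numbers $\sigma_\pm>0$ with $2\underline S\le\sigma_\pm^2\le L^2$, vectors $h_\pm\in\mathbb R^\Omega$, Lipschitz functions $K_\pm:\mathbb R\to\mathbb R$ and $D_\pm:\mathbb R\to\mathbb R^\Omega$, and constants $C_0,m\ge1$ with the following properties. Below, $\nu\in\{+,-\}$ is the sign of $\varepsilon$.*

*(i) If $|\varepsilon|\le1/C_0$, then*
$$
\big|\lambda(A+\varepsilon S)-\tfrac12\sigma_\nu^2\varepsilon\big|+\big\|d(A+\varepsilon S)-\varepsilon h_\nu\big\|\le C_0\varepsilon^2 .
$$

*(ii) Let $M_\nu$ have entries $\mathbb E_{sij}[\Delta^3/6+\Delta\,h_\nu(s')]$, and let $r=A+\varepsilon S+\varepsilon^2yM_\nu$. If $R\ge C_0$, $|y|\le R$ and $|\varepsilon|\le R^{-m}$, then*
$$
\big|\lambda(r)-\tfrac12\sigma_\nu^2\varepsilon-\varepsilon^2K_\nu(y)\big|+\big\|d(r)-\varepsilon h_\nu-\varepsilon^2D_\nu(y)\big\|\le\varepsilon^2/R .
$$

*Proof.* (i) By Lemma 1, $\lambda(A+\varepsilon S)/\varepsilon$ lies in $[\underline S,L^2/2]$ and $d(A+\varepsilon S)/\varepsilon$ is bounded. Call their one-sided limits $\sigma_\nu^2/2$ and $h_\nu$. Then (2) gives
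$$
\operatorname{val}\big(A_s+\varepsilon(S_s+P_sh_\nu)\big)=\varepsilon\big(\tfrac12\sigma_\nu^2+h_\nu(s)\big)+o(\varepsilon).
$$
The value of a matrix always equals one of finitely many rational functions of its entries [17]. The left side is therefore rational in $\varepsilon$ on each side of $0$, for $|\varepsilon|$ small, and the remainder is $O(\varepsilon^2)$. So $(\sigma_\nu^2\varepsilon/2,\varepsilon h_\nu)$ solves (2) for payoffs within $O(\varepsilon^2)$ of $A+\varepsilon S$. Lemma 1 gives (i).

(ii) Consider the semialgebraic function
$$
(\varepsilon,y)\mapsto\varepsilon^{-2}\big(\lambda(r)-\tfrac12\sigma_\nu^2\varepsilon,\ d(r)-\varepsilon h_\nu\big).
$$
It is bounded at $y=0$ by (i). It is Lipschitz in $y$, uniformly in $\varepsilon$, by Lemma 1. Hence, as $\varepsilon\to0$ with sign $\nu$, it converges locally uniformly in $y$ to a Lipschitz semialgebraic limit $(K_\nu,D_\nu)$.

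Let $\varepsilon_0(R)$ be the largest number in $(0,1]$ such that the distance to this limit is at most $1/R$ whenever $|y|\le R$ and $0<|\varepsilon|<\varepsilon_0(R)$. This function of $R$ is positive and semialgebraic, so it eventually exceeds some $R^{-m}$. ∎

We enlarge $C_0$ so that it also bounds $\|h_\pm\|$, $|K_\pm(0)|$, $\|D_\pm(0)\|$ and the Lipschitz constants of $K_\pm$ and $D_\pm$.

### 3.2 The profile and the constant $c$

One should think of $\sigma_+^2$ as the variance per game when Player 1 trails, and of $\sigma_-^2$ as the variance when she leads. Accordingly, set $\nu(z)=+$ for $z<0$, $\nu(z)=-$ for $z\ge0$, and $\sigma(z)=\sigma_{\nu(z)}$. The two-piece normal law is given by
$$
\psi(z):=\frac{\sqrt{2/\pi}}{\sigma_++\sigma_-}\exp\Big(-\frac{z^2}{2\sigma(z)^2}\Big),\qquad\Psi(z):=\int_{-\infty}^z\psi. \tag{3}
$$
With $Z$ a standard normal variable, define
$$
\kappa_\pm:=\mathbb E\big[Z^2K_\pm(1-Z^{-2})\big], \tag{4}
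$$
$$
c:=\frac{\kappa_+\sigma_+^{-3}+\kappa_-\sigma_-^{-3}}{\sigma_+^{-1}+\sigma_-^{-1}}. \tag{5}
$$

The constant $c$ is the solvability condition of a differential equation. For $z\ne0$, put
$$
a(z):=-\frac z{\sigma(z)^2},\quad y(z):=1-\frac{\sigma(z)^2}{z^2},\quad k(z):=a^2K_{\nu(z)}(y),\quad \ell(\cdot,z):=a^2D_{\nu(z)}(y),
$$
and put $\ell(\cdot,0):=0$. Then $\psi'=a\psi$ and $\psi''=a^2y\psi$. The functions $k$ and $\ell$ are $O(1+z^2)$. Away from $0$ they are locally Lipschitz, with constant $O(|z|+1/|z|)$.

Rescaling each half-line shows that (5) is equivalent to $\int(k-c)\,\psi\,\sigma^{-2}=0$. Therefore
$$
J(z):=-\frac2{\psi(z)}\int_{-\infty}^z(k-c)\,\psi\,\sigma^{-2}
$$
is $O(1+|z|)$ at both ends of the line. Let $q(z):=\psi(z)\int_0^zJ$. Then $q'+zq/\sigma^2=\psi J$, and so
$$
\tfrac12\sigma^2q''+\tfrac12(zq)'+(k-c)\psi=0\qquad(z\ne0). \tag{6}
$$
The function $q'$ is locally Lipschitz on $\mathbb R$, and $q,q',q''$ are bounded by $\psi$ times a polynomial in $|z|$. By (6), $q''$ is locally Lipschitz away from $0$, with constant at most $\psi/|z|$ times such a polynomial. At $0$, second derivatives are taken from the right.

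## 4. Beyond the central limit theorem: the value of a long match

**Theorem 1.** *Consider a finite, irreducible, non-safe game. There is a constant $C$ such that, for all $N\ge1$, $s\in\Omega$ and $x\in\mathbb R$,*
$$
\Big|V_N(s,x)-2\Psi\Big(\frac{x+Nv+c\log N}{\sqrt N}\Big)+1\Big|\le\frac C{\sqrt N}.
$$
*The constant depends only on $L$, $\underline S$, $\|w\|$, $C_0$ and $m$. In particular, if the game is fair,*
$$
g_N=\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}+\frac{c\,\sqrt{8/\pi}}{\sigma_++\sigma_-}\cdot\frac{\log N}{\sqrt N}+O\Big(\frac1{\sqrt N}\Big).
$$

The rest of this section is the proof. Every constant in it depends only on the five quantities listed.

### 4.1 Dynamic programming

For a function $f$ on $\Omega\times\mathbb R$, define
$$
(Tf)(s,x):=\operatorname{val}\big(\mathbb E_{sij}[f(s',x+\Delta)]\big)_{ij}.
$$
This operator is monotone. Let $U_0(s,x):=(1+\operatorname{sign}x)/2$ and $U_n:=T^nU_0$. By backward induction, $2U_n-1$ is the value of the match scored with $\Delta$ instead of $\xi$.

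The sums $\sum\xi_n$ and $Nv+\sum\Delta_n$ differ by at most $2\|w\|$, and $\Psi$ is Lipschitz. It is thus enough to prove
$$
U_N(s,x)\ge\Psi\Big(\frac{x+c\log N}{\sqrt N}\Big)-\frac C{\sqrt N} \tag{7}
$$
and the matching upper bound.

The upper bound is (7) for the game in which the players are exchanged. That game has centered score $-\Delta$, and its solution of (2) for the payoffs $-r^{\mathsf T}$ is $(-\lambda(r),-d(r))$. Hence $\sigma_\pm,h_\pm,M_\pm,K_\pm$ become $\sigma_\mp,h_\mp,-M_\mp^{\mathsf T},-K_\mp$. It follows that $c$, $\Psi(z)$ and $U_N(s,x)$ become $-c$, $1-\Psi(-z)$ and $1-U_N(s,-x)$.

We also need a tail bound. If Player 1 always plays optimally in $A_s$, the centered score is a submartingale. The Azuma–Hoeffding inequality gives
$$
U_n(s,x)\ge1-\exp\big(-x^2/(2nL^2)\big)\qquad(x>0,\ n\ge1). \tag{8}
$$

### 4.2 An approximate solution

Let $\alpha:=1/(8m)$. For a large integer $t$, write
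$$
\tau:=t^{-1/2},\qquad\rho:=t^{-\alpha},\qquad z=z_t(x):=\tau\,\big(x+c\log t+t^{-\alpha/2}\big).
$$
Note that $\tau\le\rho^2$. With a constant $B>0$ to be chosen, define
$$
\begin{aligned}
b(z)&:=\rho\sqrt{\rho^2+z^2}\ \psi(z),\\
f_t(x)&:=\Psi(z)+\tau\,q(z)+B\tau\,b(z),\\
F_t(s,x)&:=f_t(x)+h\big(s,f_t''(x)\big)+\tau^3\psi(z)\,\ell(s,z).
\end{aligned}
$$
Here $h(s,u):=u\,h_{\operatorname{sign}u}(s)$ and $h(s,0):=0$, a Lipschitz function of $u$. The last two terms of $F_t$ account for the state. The term $b$ adds convexity near $z=0$, where Lemma 2(ii) cannot be used. The shift $t^{-\alpha/2}$ pays for the remaining errors.

We write $\tilde O(u)$ for a quantity bounded by $u$ times a constant times a power of $\log t$, uniformly over the states and over $|z|\le3\log t$. Constants in $\tilde O$ may depend on $B$. In the proof of Lemma 3, constants in $O$ do not, once $t$ is large. We abbreviate $\psi=\psi(z)$.

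**Lemma 3.** *One can choose $B$ so that, for all large $t$, all $s$, and $|z|\le\log t$,*
$$
TF_t(s,x)\ge F_{t+1}(s,x)+t^{-3/2-\alpha}\,\psi. \tag{9}
$$
*Moreover, for $|z|\le2\log t$ and $|x'-x|\le L$,*
$$
\begin{gathered}
F_t(s,x)=\Psi(z)+\tilde O(\tau)\psi,\qquad F_{t+1}(s,x)-F_t(s,x)=\tilde O(\tau^2)\psi,\\
F_t(s',x')-F_t(s,x)=\tau\psi\,\big(x'-x+\tilde O(\tau)\big).
\end{gathered}\tag{10}
$$

*Proof.* Let $\mathcal E$ denote any term that is $\tilde O(\tau^3\rho)\psi$. We call $|z|\le\rho$ the *inner zone* and $|z|>\rho$ the *outer zone*.

*Space derivatives.* Put $\chi(z):=(1+z^2/\rho^2)^{-3/2}$. Direct differentiation shows that $b$, $b'$, $\rho\,\partial_\rho b$ and $b''-\chi\psi$ are all $\tilde O(\rho)\psi$. Hence
$$
f_t'=\tau\psi\,(1+\tilde O(\tau)),\qquad f_t''=\tau^2\psi'+\tau^3(q''+B\chi\psi)+\mathcal E. \tag{11}
$$
When $x$ moves by at most $L$, the variable $z$ moves by $O(\tau)$, and $\chi$ moves by $O(\tau/\rho)=O(\rho)$. In the outer zone, $z$ keeps its sign, and $q''$ and $\psi\ell$ move by $\tilde O(\tau/\rho)\psi$. So, for $|x'-x|\le L$,
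$$
f_t''(x')-f_t''(x)=\begin{cases}\tau^3\psi''(z)\,(x'-x)+\mathcal E&\text{in the outer zone},\\ O(\tau^3)&\text{in the inner zone}.\end{cases} \tag{12}
$$

*Time increment.* We have
$$
z_{t+1}(x)-z=-\tfrac12\tau^2z+\tau^3\big(c-\tfrac\alpha2\sqrt\rho\big)+\tilde O(\tau^4).
$$
From $t$ to $t+1$, the term $B\tau b$ changes by $\mathcal E$. The last two terms of $F_t$ change by $\mathcal E$ in the outer zone and by $O(\tau^3)$ in the inner zone. Expanding $\Psi+\tau q$ gives, in the outer zone,
$$
F_{t+1}-F_t=-\tfrac12\tau^2z\psi+\tau^3\Big[\big(c-\tfrac\alpha2\sqrt\rho\big)\psi-\tfrac12(zq)'\Big]+\mathcal E, \tag{13}
$$
and, in the inner zone,
$$
F_{t+1}-F_t=-\tfrac12\tau^2z\psi+O(\tau^3). \tag{14}
$$
The estimates (10) follow from the definition of $F_t$ and from (11), (13) and (14). To prove (9), put $\varepsilon:=f_t''(x)/f_t'(x)$.

*Outer zone.* Here $|a|\ge\rho/L^2$, so (11) gives $\varepsilon=\tau a\,(1+\tilde O(\rho))$. By (12), $f_t''$ has sign $\nu=\nu(z)$ throughout $[x-L,x+L]$. Taylor's formula and (12) give
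$$
\begin{aligned}
F_t(s',x+\Delta)-F_t(s,x)={}&f_t'\,\Delta+f_t''\,\big[\tfrac12\Delta^2+h_\nu(s')-h_\nu(s)\big]\\
&+\tau^3\psi''\,\big[\tfrac16\Delta^3+\Delta h_\nu(s')\big]+\tau^3\psi\,\big[\ell(s',z)-\ell(s,z)\big]+\mathcal E .
\end{aligned}
$$
Now $f_t'\varepsilon^2=\tau^3\psi a^2(1+\tilde O(\rho))$, while $a^2y$, $\ell$ and $k$ are $O(1+z^2)$. Up to errors $\mathcal E$, we may therefore identify
$$
\tau^3\psi'',\quad\tau^3\psi\ell,\quad\tau^3\psi k\qquad\text{with}\qquad f_t'\varepsilon^2y,\quad f_t'\varepsilon^2D_\nu(y),\quad f_t'\varepsilon^2K_\nu(y).
$$

Apply Lemma 2(ii) with $R=(1+L^2)/\rho^2$. Its hypotheses hold for large $t$, because $|y|\le R$, $\varepsilon=\tilde O(t^{-1/2})$, and $R^{-m}$ has order $t^{-1/4}$. Its error contributes $f_t'\varepsilon^2/R=\mathcal E$. With $r=A+\varepsilon S+\varepsilon^2yM_\nu$, taking expectations and then values yields
$$
\begin{aligned}
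TF_t-F_t&=f_t'\,\big[\operatorname{val}\big(r_s+P_sd(r)\big)-d(r)(s)\big]+\mathcal E\\
&=f_t'\,\lambda(r)+\mathcal E=\tfrac12\sigma_\nu^2f_t''+\tau^3\psi k+\mathcal E .
\end{aligned}
$$
Insert (11) and subtract (13). The terms of order $\tau^2$ cancel because $\sigma^2\psi'=-z\psi$. By (6), what remains is
$$
TF_t-F_{t+1}=\tfrac12\tau^3\psi\,\big(\sigma_\nu^2B\chi+\alpha\sqrt\rho\big)+\mathcal E .
$$
For any fixed $B$, this is at least $\tau^3\rho\,\psi$ when $t$ is large.

*Inner zone.* Here $\varepsilon=o(\tau)$. Let $\nu$ be its sign, chosen arbitrarily if $\varepsilon=0$. By (12), and since $\ell$ is bounded near $0$,
$$
F_t(s',x+\Delta)-F_t(s,x)=f_t'\,\big[\Delta+\tfrac12\varepsilon\Delta^2+\varepsilon h_\nu(s')-\varepsilon h_\nu(s)\big]+O(\tau^3).
$$
Lemma 2(i) and (2) give $TF_t-F_t=\frac12\sigma_\nu^2f_t''+O(\tau^3)$.

The map $u\mapsto\frac12\sigma^2_{\operatorname{sign}u}\,u$ has slopes in $[\underline S,L^2/2]$, and it sends $\tau^2\psi'$ to $-\frac12\tau^2z\psi$. Hence (11) and (14) give
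$$
TF_t-F_{t+1}\ge\tau^3\big(\underline S\,B\chi\psi-O(1)\big).
$$
In this zone $\chi\ge2^{-3/2}$ and $\psi\ge\psi(0)/2$. The $O(1)$ term does not depend on $B$, so a large enough $B$ gives (9). ∎

### 4.3 Asymptotics

Lemma 3 holds only in a window, and $F_t$ is not a lower bound for the value at the edges of that window. Subtracting a constant would repair this, but would leave an error that does not decay. We subtract a concave function of $F_t$ instead. Since no pair of styles freezes the score, Jensen's inequality is then strict, and the surplus lets the error decay like $1/t$.

Let $\beta:=\sigma_-^2/(8L^2)\le1/8$. For $0<u<1$, put
$$
G(u):=\big(u(1-u)\big)^\beta,\qquad\theta_t(u):=u-G(u)/t .
$$
Differentiation gives
$$
G'(u)\le\frac{\beta\,G(u)}u,\qquad\frac\beta2\cdot\frac{G(u)}{u^2(1-u)^2}\le-G''(u)\le\frac{G(u)}{u^2(1-u)^2}. \tag{15}
$$
By (10) and the Gaussian tail estimate, for $t$ large and $|z|\le2\log t$ we have $0<F_t<1$ and
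$$
F_t(1-F_t)\asymp\frac{\psi}{1+|z|}, \tag{16}
$$
where $\asymp$ means that the ratio is bounded above and below by positive constants.

**Lemma 4.** *For all large $t$, if $|z|\le\log t$ and $\theta_{t+1}(F_{t+1}(s,x))>0$, then*
$$
T(\theta_t\circ F_t)(s,x)\ge\theta_{t+1}(F_{t+1}(s,x)).
$$

*Proof.* Write $F=F_t(s,x)$. By (10) and (16), the numbers $F_{t+1}(s,x)$ and $F_t(s',x+\Delta)$ differ from $F$ by $o(F(1-F))$. So $u$, $1-u$ and $G(u)$ vary by factors $1+o(1)$ between these points.

The positivity assumption gives $G(F)/(tF)\le1+o(1)$. By (15), $\theta_t'(F)\ge1/2$.

For every pair of styles, (10) gives
$$
\mathbb E\big[(F_t(s',x+\Delta)-F)^2\big]\ge\underline S\,\psi^2/t .
$$
Expand $\theta_t$ to second order at $F$, use (15) and (16), and take values. For some constant $c_1>0$,
$$
T(\theta_t\circ F_t)\ge\theta_t(F)+\theta_t'(F)\,(TF_t-F)+c_1(1+z^2)\,G(F)/t^2 .
$$
In the other direction, $\theta_{t+1}-\theta_t\le G/t^2$ and $F_{t+1}-F=\tilde O(\tau^2)\psi$, so
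$$
\theta_{t+1}(F_{t+1})\le\theta_t(F)+\theta_t'(F)\,(F_{t+1}-F)+2G(F)/t^2 .
$$
By (9), the difference of the two left sides is at least
$$
\tfrac12t^{-3/2-\alpha}\psi+\big(c_1(1+z^2)-2\big)\,G(F)/t^2 .
$$
The second term is negative only for $z$ in a fixed bounded set. There it is $O(t^{-2})$, and the first term dominates it because $\alpha<1/2$. ∎

*Proof of Theorem 1.* Fix a large $t_0$. Choose $x_0\ge0$ so that $x+x_0>0$ whenever $|z_{t_0}(x)|\le2\log t_0$. We claim that, for all $t\ge t_0$,
$$
U_{t-t_0}(s,x+x_0)\ge\theta_t(F_t(s,x))\qquad\text{whenever }|z_t(x)|\le2\log t. \tag{17}
$$
For $t=t_0$, the left side equals $1$. For $t>t_0$, we first check (17) directly near the edges of the window.

- If $-2\log t\le z\le-\frac12\log t$, then by (16) $F_t$ is smaller than any power of $1/t$. Hence $\theta_t(F_t)\le0$.

- If $\frac12\log t\le z\le2\log t$, then $x\ge z\sqrt t/2$. By (8), the left side of (17) is at least $1-\exp(-z^2/(8L^2))$. By (16), and since $z^2\gg\log t$,
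$$
G(F_t)/t\ge\exp(-\beta z^2/\sigma_-^2)=\exp(-z^2/(8L^2)).
$$
So the right side of (17) is at most the same number.

Now assume (17) at time $t$, and let $|z_{t+1}(x)|<\frac12\log(t+1)$. If $\theta_{t+1}(F_{t+1}(s,x))\le0$, there is nothing to prove. Otherwise, note that $|z_t(x)|\le\log t$ and $|z_t(x+\Delta)|\le2\log t$. The monotonicity of $T$ and Lemma 4 give
$$
U_{t+1-t_0}(s,x+x_0)\ge T(\theta_t\circ F_t)(s,x)\ge\theta_{t+1}(F_{t+1}(s,x)).
$$
This proves (17).

A polynomial times $\psi$ is bounded, so the definition of $F_t$ gives $|F_t-\Psi(z)|\le C\tau$. Since $G\le1$, inequality (17) yields
$$
U_{t-t_0}(s,x+x_0)\ge\Psi(z_t(x))-C\tau
$$
in the window. The same bound is trivial to the left of the window and follows from (8) to its right.

Finally, take $t=t_0+N$. Then
$$
z_t(x-x_0)=\sqrt{\frac Nt}\cdot\frac{x+c\log N}{\sqrt N}+O(N^{-1/2}).
$$
As $\psi(z)$ and $z\psi(z)$ are bounded, (7) follows. The formula for $g_N$ is the expansion of $2\Psi-1$ at $0$. ∎

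## 5. Fair games and weaker players

### 5.1 Computing the head start

By a *neighborhood* of a game we mean the games obtained from it by small changes of the probabilities. The states, the styles and the finite set of possible scores are kept fixed.

**Proposition 1.** *Consider a finite, irreducible, non-safe, regular game, and let $H(\varepsilon):=\lambda(A+\varepsilon S)$.*

*(i) The function $H$ is analytic at $0$, and*
$$
\sigma_+^2=\sigma_-^2=2H'(0),\qquad c=\frac{H''(0)}{4H'(0)} .
$$
*All games in some neighborhood satisfy the same hypotheses. On that neighborhood, $v$, $\sigma_\pm$ and $c$ are analytic in the probabilities, and Theorem 1 holds with a single constant $C$.*

*(ii) Suppose that there is one state. If the optimal strategies are pure, then $c=0$. Suppose instead that they are not both pure, that the game is fair with scores in $\{-1,0,1\}$, and that $\|A\|<1$. Then, for this matrix $A$, we have $c\ne0$ for almost every admissible choice of the draw probabilities.*

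*Proof.* We first show that $\operatorname{val}$ is analytic near $A_s$. Let $\mu$ and $\pi$ be the optimal strategies, and let $A^\circ$ be the restriction of $A_s$ to their supports. A style used by no optimal strategy is strictly suboptimal against some optimal strategy of the opponent [5]. Hence all styles outside the supports are strictly suboptimal against $\mu$ or $\pi$.

Consider the linear map
$$
(\pi',\gamma)\mapsto(A^\circ\pi'-\gamma\mathbf 1,\ \mathbf 1^{\mathsf T}\pi'). \tag{18}
$$
If $(\pi',\gamma)$ is in its kernel, multiplication by $\mu^{\mathsf T}$ gives $\gamma=0$. Then $\pi+\eta\pi'$ is optimal for small $\eta$, so $\pi'=0$. The same argument applies to the transpose. Thus $A^\circ$ is square and (18) is invertible. For nearby matrices, the equalizing strategies on these supports are therefore analytic, and they remain the unique optimal strategies.

(i) At $r=A$, the linearization of (2) in $(\lambda,d)$ is $(\lambda,d)\mapsto\lambda\mathbf 1+d-Qd$, where $Q$ is the transition matrix under the optimal strategies. Since $Q$ is irreducible, this map is invertible on $\{d(s^\circ)=0\}$. By the implicit function theorem, $\lambda$ and $d$ are jointly analytic in $r$ and in the probabilities.

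The same argument at $r=\mathbb E[\xi]$ shows that $v$ and $w$, hence $A$ and $S$, are analytic in the probabilities. So the hypotheses persist in a neighborhood.

Taylor's formula now gives Lemma 2 with $m=4$ and a locally uniform $C_0$. It also gives $\sigma_\pm^2=2H'(0)$ and $K_\pm(y)=\frac12H''(0)+\zeta y$ for some constant $\zeta$. Since $\mathbb E[Z^2-1]=0$, equation (4) gives $\kappa_\pm=\frac12H''(0)$.

(ii) In $A+\varepsilon S$, the optimal strategy of Player 2 is $\pi+\varepsilon\pi_1+O(\varepsilon^2)$. Let $S^\circ$ be the restriction of $S$ to the supports. Expanding the equalizing equations, and multiplying the second-order one by $\mu^{\mathsf T}$, gives
$$
A^\circ\pi_1+S^\circ\pi=H'(0)\mathbf 1,\qquad\mathbf 1^{\mathsf T}\pi_1=0,\qquad\tfrac12H''(0)=\mu^{\mathsf T}S^\circ\pi_1 .
$$
If the supports are singletons, then $\pi_1=0$ and $c=0$.

Otherwise, these equations define $H''(0)$ as a quadratic form on all real matrices $S^\circ$. Pick $\pi_1\ne0$ with zero sum. It is not proportional to $\pi$, so some $S^\circ$ satisfies $S^\circ\pi=-A^\circ\pi_1$ and $S^\circ\pi_1=\mathbf 1$. For this matrix $H''(0)=2$. The form is thus nonzero, and it vanishes only on a null set. For fixed $A$, the admissible draw probabilities $1-2S_{ij}$ fill a set with nonempty interior, which proves the claim. ∎

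For the game of Section 1.1, $H$ is given by (1). Hence $\sigma_\pm^2=0.6$ and $c=1/6$, and Theorem 1 gives the formula announced there.

**Proposition 2.** *Consider a non-safe game with one state, in which Player 2 has a single style. Among the styles of Player 1 with maximal mean, let $I_+$ be those of largest variance and $I_-$ those of smallest variance. Then $\sigma_+^2$ and $\sigma_-^2$ are these two variances, and*
$$
\kappa_\pm=\frac{\max_{i\in I_\pm}\mathbb E_i[\Delta^3]-\min_{i\in I_\pm}\mathbb E_i[\Delta^3]}{3\sqrt{2\pi e}} .
$$

*Proof.* Here $h_\pm=0$ and $\lambda(r)=\max_ir_i$. For fixed $y$ and small $\varepsilon$ of sign $\nu$, the maximum of $A+\varepsilon S+\varepsilon^2yM_\nu$ is attained in $I_\nu$. Hence $K_\nu(y)=\max_{i\in I_\nu}y\,\mathbb E_i[\Delta^3]/6$. The positive and negative parts of $Z^2-1$ both have mean $2/\sqrt{2\pi e}$, and (4) gives the result. ∎

A law on $\{-1,0,1\}$ is determined by its mean and variance. So $c=0$ in the non-safe case of the model of [1], and no logarithm appears there.

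Multi-point scoring is different. Let Player 1 choose between scoring $+2$ or $-1$, with probabilities $1/3$ and $2/3$, and the mirror image of this style. Both styles are fair and have variance $2$, yet $c=2/(3\sqrt{2\pi e})>0$.

### 5.2 The horizons at which a weaker player wins

**Theorem 2.** *Consider a finite, irreducible, non-safe, regular, fair game with $c\ne0$. There are a neighborhood of it and constants $N_0$ and $C$ with the following property. Take any game in the neighborhood with $v=-\delta<0$, and let $c$ now denote its own constant (5).*

*(i) If $c<0$, then $g_N<0$ for all $N\ge N_0$.*

*(ii) If $c>0$, put*
$$
N_\delta:=\frac c\delta\Big(\log\frac1\delta+\log\log\frac1\delta\Big).
$$
*Then $g_N>0$ for $N_0\le N\le N_\delta-C/\delta$, and this range is nonempty. Moreover, $g_N<0$ for $N\ge N_\delta+C/\delta$.*

*Proof.* By Proposition 1, we may take a neighborhood on which Theorem 1 holds uniformly, $\sigma_+=\sigma_-$, and both $\sigma_+$ and $|c|$ are bounded away from $0$ and $\infty$. Put
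$$
\Lambda(N):=c\log N-\delta N .
$$
There are then constants $C_1$ and $N_0$ such that, for $N\ge N_0$, the gain $g_N$ has the sign of $\Lambda(N)$ whenever $|\Lambda(N)|\ge C_1$. Enlarge $N_0$ so that $|c|\log N_0\ge C_1+1$. This proves (i).

For (ii), fix $C>C_1+1+\sup|c\log c|$. As $\delta\to0$,
$$
\Lambda(N_\delta\pm C/\delta)=c\log c\mp C+o(1).
$$
Shrinking the neighborhood makes $\delta$ as small as needed. Then $N_0<N_\delta-C/\delta$, the function $\Lambda$ is at least $C_1$ at both of these points, and it is at most $-C_1$ at $N_\delta+C/\delta$. Since $\Lambda$ is concave, both claims follow. ∎

For example, in each cell of the table of Section 1.1, move probability $\delta$ from the wins of Player 1 to the draws. Player 2 can now guarantee an average of $\delta$ points per game, and $c=1/6+O(\delta)$. For small $\delta$, Player 1 is nevertheless the favorite, against his best play, at all horizons from $N_0$ up to
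$$
\frac1{6\delta}\Big(\log\frac1\delta+\log\log\frac1\delta+O(1)\Big).
$$

## 6. Conclusion

In a finite, irreducible, non-safe game, the favorite of a long match is decided by three successive tests. The first is the sign of $v$, which acts on the scale of $N$ points. The second is the sign of $\sigma_+-\sigma_-$, which acts on the scale of $\sqrt N$ points. The third is the sign of $c$, which acts on the scale of $\log N$ points. For fair games with unique optimal strategies, the first two tests are always tied.

Two cases are not settled here. When all three tests are tied, the favorite depends on the $O(N^{-1/2})$ remainder, which we bound but do not identify. Games in which some pair of styles freezes the centered score also fall outside Theorem 1, because the proof uses $\underline S>0$.
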